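# A Short Proof of the Finite-Sample Bound for Regularized Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Farahmand, Ghavamzadeh, Szepesvári and Mannor bounded the error of an iteration of kernel-based Regularized Fitted Q-Iteration by appealing to empirical process theory and to covering numbers of smoothness classes. We prove their theorem from first principles, for every sample size, regularization coefficient and confidence level, and with the same leading constant. The probabilistic part is a single Gaussian integral, symmetrized about the regularized solution. The analytic part is a single average of a finite difference. We also prove the accompanying error propagation theorem and deduce the performance bound. A two-action example shows that one quantity in the published form of that last bound has to be corrected.**

## I. INTRODUCTION

Penalized least-squares makes it possible to run approximate value iteration in an infinite-dimensional function space. The resulting algorithm, Regularized Fitted Q-Iteration (RFQI), was analyzed in [6]. The main theorem there (Theorem 2) bounds, with high probability, the distance between an iterate and the Bellman image of its predecessor. An error propagation result (Theorem 1) turns this into a guarantee for the final policy (Corollary 3). We keep this numbering.

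The known routes to the main theorem are long. In [6] it is obtained by generalizing Theorem 21.1 of [9], which rests on symmetrization, chaining and peeling, and inserting a covering number estimate of [20]. The analysis of clipped estimates in [17] uses Talagrand's inequality and localized Rademacher averages. The operator approach of [3] needs the empirical covariance to concentrate, so the regularization coefficient cannot be too small. The simplest analysis of ridge regression that we know is [12]. It bounds only the expected error, and its constants blow up as the product of the sample size and the regularization coefficient tends to zero, so it does not give the theorem.

Closest to this work are PAC-Bayesian arguments, which integrate a fixed-function exponential inequality against a prior. They control randomized estimates in [19] and [2], and the lower tail of a sample covariance in [15]. A Gaussian prior produces a log-determinant, as in the method of mixtures [1]. In [7] such an argument reaches kernel ridge regression itself, by Jensen's inequality, but the error is measured only at the design points.

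Here we treat the error under the sampling distribution directly. The loss that the exponential inequality then controls is bounded and not convex, so Jensen's inequality is unavailable. However, the Gaussian posterior is symmetric about the regularized solution, and the losses at two mirror images together dominate the clipped loss at their midpoint. Passing from a Gaussian posterior to its center is familiar in other settings [11], [8]. To our knowledge, the resulting proof of the theorem is new. It uses no covering numbers, no suprema of empirical processes and no matrix concentration. Its only concentration tools are Hoeffding's lemma and Markov's inequality.

## II. BACKGROUND AND NOTATION

We consider a discounted MDP with state space $\mathcal X$, a set $\mathcal A$ of $M$ actions, transition kernel $P$, bounded mean reward $r$ and discount factor $\gamma\in(0,1)$. The value of a policy $\pi$ is $V^\pi$. The optimal action-value function $Q^*$ is the fixed point of
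$$(TQ)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a),$$
and $V^*=\max_aQ^*(\cdot,a)$. Action-value functions are bounded and measurable throughout. We write $\|\cdot\|_{p,\nu}$ for the $L^p(\nu)$-norm and omit $p$ when $p=2$.

Let $\mathrm k$ be a continuous positive semidefinite kernel on $\mathcal X\times\mathcal A$, with $\mathcal X\subset\mathbb R^d$ compact. Its reproducing kernel Hilbert space $\mathcal H$ is separable and consists of continuous functions. Differences in the state variable are denoted by
$$\Delta_t^\ell h(x,a)=\sum_{j=0}^{\ell}(-1)^j\binom{\ell}{j}h(x+jt,a).$$

The generalized Lipschitz class $\mathrm{Lip}^*(s)$ of [20] consists of the continuous functions whose differences of some integer order $\ell>s$ are uniformly $O(|t|^s)$. The smoothness hypothesis of [6] places the kernel in this class as a function of its two state arguments. We need only the following part of that hypothesis.

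**Assumption A1** $\mathcal X=[0,1]^d$, $s>d$, and there are an integer $\ell>s$ and a constant $\Lambda>0$ such that
$$\mathrm k(z,z)\le\Lambda,\qquad \big|\Delta_t^\ell[\mathrm k(z,\cdot)](x,a)\big|\le\Lambda|t|_\infty^s$$
for all $z=(y,a)\in\mathcal X\times\mathcal A$ and all $x,t$ with $x,\,x+\ell t\in\mathcal X$.

## III. ALGORITHM

RFQI starts from a function $Q_0$. Iteration $k$ draws a fresh i.i.d. batch of $M_k$ transitions $(Z_i,R_i,X_i')$. Here $Z_i$ is a state-action pair with law $\nu$, the reward $R_i$ has conditional mean $r(Z_i)$, and $X_i'\sim P(\cdot|Z_i)$. With targets $Y_i=R_i+\gamma\max_aQ_k(X_i',a)$ and a coefficient $\lambda>0$, the next iterate is
$$Q_{k+1}=\operatorname*{argmin}_{Q\in\mathcal H}\ \frac1{M_k}\sum_{i=1}^{M_k}\big(Y_i-Q(Z_i)\big)^2+\lambda\|Q\|_{\mathcal H}^2.\tag{1}$$
In terms of the Gram matrix $G=[\mathrm k(Z_i,Z_j)]_{i,j}$, it is
$$Q_{k+1}(z)=\sum_i\mathrm k(z,Z_i)\big[(G+M_k\lambda I)^{-1}Y\big]_i.\tag{2}$$
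Given the earlier batches, $\mathbb E[Y_i|Z_i]=(TQ_k)(Z_i)$.

## IV. ERROR PROPAGATION

Put $\varepsilon_k=TQ_k-Q_{k+1}$, and let $\rho$ be the state distribution used to assess performance. The constants of the next theorem are not spelled out in [6]. We use concentrability coefficients in the manner of [13], [14].

Let $c(m)$ be the least constant such that the law of $(X_m,A_m)$ is at most $c(m)\nu$ whenever $X_0\sim\rho$ and the actions follow some sequence of policies. Define
$$C^{(1,1)}_{\rho,\nu}=(1-\gamma)\sum_{m\ge0}\gamma^mc(m),\qquad C^{(2,1)}_{\rho,\nu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m).$$
These depend only on $\rho,\nu,\gamma$ and $P$. As usual, the bound is read as vacuous when they are infinite.

*Theorem 1 ($L^p$-bound):* Let $p\ge1$, $K\ge1$, and let $\pi_K$ be greedy with respect to $Q_K$. Put $E_0=\|Q^*-Q_0\|_\infty$ and $\bar\varepsilon=\max_{0\le k<K}\|\varepsilon_k\|_{p,\nu}$. Then, for any sequence $Q_0,\dots,Q_K$,
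$$\|V^*-V^{\pi_K}\|_{p,\rho}\le\frac{2}{(1-\gamma)^2}\Big[\gamma^{K/p}E_0+\Big((1-\gamma)\big(C^{(1,1)}_{\rho,\nu}\big)^{1/p}+\gamma\big(C^{(2,1)}_{\rho,\nu}\big)^{1/p}\Big)\bar\varepsilon\Big].$$

The argument is standard [13], [14], shortened by following a single sequence of policies, as in [4]. We include it because [6] omits the proof.

*Proof:* Let $v_k(x)=\max_a|Q^*-Q_k|(x,a)$, and let $\sigma_k(x)$ be the first action attaining this maximum. Write $P^\sigma$ for the state transition operator of a policy $\sigma$. Since $Q^*-Q_{k+1}=TQ^*-TQ_k+\varepsilon_k$,
$$v_{k+1}\le\gamma P^{\sigma_{k+1}}v_k+e_k,\qquad e_k(x)=|\varepsilon_k(x,\sigma_{k+1}(x))|.$$
For $\pi=\pi_K$, greediness gives $V^*(x)-Q^*(x,\pi(x))\le2v_K(x)$. Hence $V^*-V^\pi\le2v_K+\gamma P^\pi(V^*-V^\pi)$. Unrolling both recursions,
$$0\le V^*-V^\pi\le\frac{2\gamma^KE_0}{1-\gamma}+2\sum_{t\ge0}\sum_{j=0}^{K-1}\gamma^{t+j}(P^\pi)^tP^{\sigma_K}\cdots P^{\sigma_{K-j+1}}e_{K-1-j},$$
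where an empty product is the identity.

Let $m=t+j$. The function multiplying $\gamma^{t+j}$ is the conditional expectation of $|\varepsilon_{K-1-j}(X_m,A_m)|$ given $X_0$, under some sequence of policies. By Jensen's inequality its $L^p(\rho)$-norm is at most $c(m)^{1/p}\bar\varepsilon$. Each $m$ arises at most $m+1$ times, so
$$\|V^*-V^\pi\|_{p,\rho}\le\frac{2\gamma^KE_0}{1-\gamma}+2\bar\varepsilon\Big[\sum_{m\ge0}\gamma^mc(m)^{1/p}+\gamma\sum_{m\ge1}m\gamma^{m-1}c(m)^{1/p}\Big].$$
Apply Jensen's inequality with the probability weights $(1-\gamma)\gamma^m$ and $(1-\gamma)^2m\gamma^{m-1}$, and use $(1-\gamma)\gamma^K\le\gamma^{K/p}$. ∎

## V. $L^2$-BOUND FOR THE REGRESSION STEP

We now turn to the main theorem. As in the result of [9] on which [6] builds, the bound on the rewards refers to their observed values.

*Theorem 2:* Let A1 hold and let $TQ_k\in\mathcal H$. Let $Q_{k+1}$ solve (1) with any $\lambda>0$. Suppose that the rewards, $Q_k$ and $Q_{k+1}$ are bounded in absolute value by $L>0$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
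$$\|Q_{k+1}-TQ_k\|_\nu^2\le2\lambda\|TQ_k\|_{\mathcal H}^2+\frac{54\,C_0L^2}{M_k\lambda^{d/s}}+\frac{108\,L^2\log(1/\delta)}{M_k},\tag{3}$$
where $C_0$ depends only on $d,s,\ell,\Lambda$ and $M$.

In [6] the last two terms are written as $c_1L^4/(M_k\lambda^{d/s})$ and $c_2\log(1/\delta)/(M_kL^4)$, for some $c_1,c_2>0$. This is (3) with $c_1=54C_0/L^2$ and $c_2=108L^6$. For $L\ge1$ one may take $c_1=54C_0$. Section VI shows that the factor $L^6$ in $c_2$ cannot be avoided.

The proof has two parts, which meet at the quantity
$$\Gamma=\log\det\Big(I+\frac{G}{n\lambda}\Big),$$
where $G$ is the Gram matrix of points $Z_1,\dots,Z_n$. Both parts use the evaluation map $U:\mathcal H\to\mathbb R^n$, $Uh=(h(Z_i))_i$. Since $UU^*=G$, the operator $U^*U$ has the same nonzero eigenvalues as $G$.

*Lemma A (Gaussian integral):* Let $(Z_i,Y_i)_{i\le n}$ be i.i.d. with $Z_i\sim\nu$ and $Y_i=f(Z_i)+\xi_i$, where $f\in\mathcal H$. Suppose that $\mathbb E[e^{t\xi_i}|Z_i]\le e^{b^2t^2/2}$ for some $b>0$ and all real $t$. Let $\hat f$ minimize $\frac1n\sum_i(Y_i-g(Z_i))^2+\lambda\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$. Then, with probability at least $1-\delta$,
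$$\mathcal E:=\int\min\{(\hat f-f)^2,b^2\}\,d\nu\le2\lambda\|f\|_{\mathcal H}^2+\frac{6b^2}{n}\Big(\Gamma+2\log\frac1\delta\Big).$$

*Proof:* Dividing $Y_i$, $f$ and $\hat f$ by $b$, we may assume $b=1$. By Markov's inequality it suffices to show
$$\mathbb E\exp\Big(\frac{n\mathcal E}{12}-\frac{n\lambda\|f\|_{\mathcal H}^2}{6}-\frac\Gamma2\Big)\le1.\tag{4}$$
Define
$$J(g)=\sum_i\big[(Y_i-g(Z_i))^2-\xi_i^2\big]+n\lambda\|g\|_{\mathcal H}^2,\qquad\Psi(h)=\int\big(1-e^{-h^2/9}\big)\,d\nu.$$

*A fixed function.* Fix $g\in\mathcal H$ and put $h=g-f$. The $i$th bracket in $J(g)$ equals $h(Z_i)^2-2\xi_ih(Z_i)$. Conditioning on $Z_i$ gives
$$\mathbb E\,e^{-[h(Z_i)^2-2\xi_ih(Z_i)]/6}\le\int e^{-h^2/6+h^2/18}\,d\nu=1-\Psi(h)\le e^{-\Psi(h)}.$$
By independence,
$$\mathbb E\,e^{n\Psi(g-f)-J(g)/6}\le e^{-n\lambda\|g\|_{\mathcal H}^2/6}.\tag{5}$$

*Reflection.* On $[0,\infty)$ the function $1-e^{-x}$ is increasing, subadditive and at least $x/(1+x)$. For real $v,w$ we have $(v+w)^2+(v-w)^2\ge2v^2$, and therefore
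$$\big(1-e^{-(v+w)^2/9}\big)+\big(1-e^{-(v-w)^2/9}\big)\ge1-e^{-2v^2/9}\ge\tfrac16\min\{v^2,1\}.$$
Integrate against $\nu$ and apply the arithmetic-geometric mean inequality. For every $u\in\mathcal H$ this gives
$$\tfrac12\Big(e^{n\Psi(\hat f-f+u)}+e^{n\Psi(\hat f-f-u)}\Big)\ge e^{n\mathcal E/12}.\tag{6}$$

*Integration.* Suppose first that $\mathcal H$ is finite-dimensional, and equip it with Lebesgue measure. The function $J$ is quadratic and is minimized at $\hat f$. Also $J(\hat f)\le J(f)=n\lambda\|f\|_{\mathcal H}^2$. Thus
$$J(\hat f+u)=J(\hat f)+q(u)\le n\lambda\|f\|_{\mathcal H}^2+q(u),\qquad q(u)=\langle u,(U^*U+n\lambda I)u\rangle_{\mathcal H}.$$
Substitute $g=\hat f+u$, pair $u$ with $-u$, and use (6):
$$\begin{aligned}\int e^{n\Psi(g-f)-J(g)/6}\,dg&\ge e^{n\mathcal E/12-n\lambda\|f\|_{\mathcal H}^2/6}\int e^{-q(u)/6}\,du\\&=e^{n\mathcal E/12-n\lambda\|f\|_{\mathcal H}^2/6-\Gamma/2}\int e^{-n\lambda\|u\|_{\mathcal H}^2/6}\,du.\end{aligned}$$
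The equality follows by diagonalizing $U^*U$. By (5) and Tonelli's theorem, the expectation of the left side is at most the last integral. Dividing by that integral proves (4).

If $\mathcal H$ is infinite-dimensional, choose an orthonormal basis $\psi_1,\psi_2,\dots$ with $f\in\operatorname{span}\psi_1$. Then (4) holds for $\operatorname{span}\{\psi_1,\dots,\psi_N\}$, whose kernel $\sum_{j\le N}\psi_j(z)\psi_j(z')$ tends to $\mathrm k$ pointwise. For every sample, the corresponding $\Gamma_N$ tends to $\Gamma$, and $\hat f_N\to\hat f$ pointwise by (2). Bounded convergence gives $\mathcal E_N\to\mathcal E$, and Fatou's lemma gives (4). ∎

It remains to bound $\Gamma$. Estimates of this kind are well studied; see [16] for the link between approximation and eigenvalues, and [10] for recent work on this determinant. We give a direct proof from A1. Inequality (7) is the computation of [20], and the averaging after it is a variant of the Steklov means of approximation theory [5].

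*Lemma B (Determinant):* Under A1, $\Gamma\le C_0\lambda^{-d/s}$ for all $n$, all $\lambda>0$ and all points $Z_1,\dots,Z_n$.

*Proof:* By the reproducing property, $\|h\|_\infty^2\le\Lambda\|h\|_{\mathcal H}^2$ and $\Delta_t^\ell h(x,a)=\langle h,w\rangle_{\mathcal H}$, where $w=\sum_j(-1)^j\binom\ell j\mathrm k((x+jt,a),\cdot)$. By A1, $\|w\|_{\mathcal H}^2=\Delta_t^\ell w(x,a)\le2^\ell\Lambda|t|_\infty^s$. Hence
$$|\Delta_t^\ell h(x,a)|\le\big(2^\ell\Lambda|t|_\infty^s\big)^{1/2}\|h\|_{\mathcal H}.\tag{7}$$

Cut $\mathcal X$ into $m^d$ cubic cells of side $1/m$. Let $\mathcal N_m$ consist of those $h\in\mathcal H$ for which every $h(\cdot,a)$ has Lebesgue integral zero on every cell. This subspace has codimension at most $Mm^d$. Put $\beta=2^{\ell+2}d$ and $\Lambda'=2^{\ell+2}(2\ell\beta)^s\Lambda$. We claim that
$$\|h\|_\infty^2\le\Lambda'm^{-s}\|h\|_{\mathcal H}^2\qquad(h\in\mathcal N_m).\tag{8}$$

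For $m<2\ell\beta$ this follows from $\|h\|_\infty^2\le\Lambda\|h\|_{\mathcal H}^2$. Otherwise fix $(x,a)$. Draw the coordinates $t_i$ independently, uniformly from $[0,\beta/m]$ if $x_i\le1/2$ and from $[-\beta/m,0]$ if not. For $1\le j\le\ell$, the point $x+jt$ is uniform on a cube in $\mathcal X$ of side at least $\beta/m$. The cells contained in this cube contribute nothing to the mean of $h(\cdot,a)$, and they cover all but a fraction at most $2d/\beta$ of it. So
$$|\mathbb E\,h(x+jt,a)|\le2^{-\ell-1}\|h\|_\infty.$$
The $j=0$ term of $\Delta_t^\ell h(x,a)$ is $h(x,a)$. Averaging over $t$ and using (7), we get
$$|h(x,a)|\le\big(2^\ell\Lambda(\beta/m)^s\big)^{1/2}\|h\|_{\mathcal H}+\tfrac12\|h\|_\infty.$$
Taking the supremum over $(x,a)$ proves (8).

Let $\mu_1\ge\mu_2\ge\cdots$ be the nonzero eigenvalues of $U^*U/n$. The quadratic form of this operator is $\frac1n\sum_ih(Z_i)^2\le\|h\|_\infty^2$. If $j>Mm^d$, the span of the first $j$ eigenvectors contains a nonzero element of $\mathcal N_m$, so $\mu_j\le\Lambda'm^{-s}$ by (8). For $j>M$, the largest such $m$ satisfies $M(2m)^d\ge j$. Thus
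$$\mu_j\le2^s\Lambda'(M/j)^{s/d}.$$
This also holds for $j\le M$, because $\mu_j\le\Lambda$. Comparing the sum with an integral and rescaling,
$$\Gamma=\sum_j\log\Big(1+\frac{\mu_j}\lambda\Big)\le M\Big(\frac{2^s\Lambda'}{\lambda}\Big)^{d/s}\int_0^\infty\log\big(1+v^{-s/d}\big)\,dv=:C_0\lambda^{-d/s}.$$
The integral is finite because $s>d$. ∎

*Proof of Theorem 2:* Condition on the earlier batches, and take $f=TQ_k$, $n=M_k$ and $b=3L$. Hoeffding's lemma states that a centered variable $\xi$ confined to an interval of length $D$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2D^2/8}$. Since $|Y_i|\le2L$, the noise condition of Lemma A holds. Since $|Q_{k+1}-TQ_k|\le3L$, we have $\mathcal E=\|Q_{k+1}-TQ_k\|_\nu^2$. Lemmas A and B now give (3). ∎

The truncated algorithm, mentioned in a footnote of [6], needs no further argument. Suppose $L\ge\|r\|_\infty/(1-\gamma)$, so that $|TQ_k|\le L$. Truncating the solution $\hat f$ of (1) to $[-L,L]$ leaves a pointwise error of at most $\min\{|\hat f-TQ_k|,2L\}$. So (3) holds for the truncated iterate with no bound assumed on $\hat f$.

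*Corollary 3 ($L^2$-bound):* Suppose the hypotheses of Theorem 2 hold for $0\le k<K$, with the same $\lambda$ and with $n$ samples in each iteration. Let $B=\max_{0\le k<K}\|TQ_k\|_{\mathcal H}^2$. Then, with probability at least $1-\delta$,
$$\|V^*-V^{\pi_K}\|_\rho\le\frac2{(1-\gamma)^2}\Bigg[\gamma^{K/2}E_0+C\bigg(2\lambda B+\frac{54\,C_0L^2}{n\lambda^{d/s}}+\frac{108\,L^2\log(K/\delta)}{n}\bigg)^{1/2}\Bigg],$$
where $C=(1-\gamma)\big(C^{(1,1)}_{\rho,\nu}\big)^{1/2}+\gamma\big(C^{(2,1)}_{\rho,\nu}\big)^{1/2}$.

*Proof:* Apply Theorem 2 to each iteration with $\delta/K$, take a union bound, and use Theorem 1 with $p=2$. ∎

When $B$ stays bounded, the choice $\lambda\asymp n^{-1/(1+d/s)}$ makes the second term of order $n^{-1/(2(1+d/s))}$, as in [6].

## VI. TWO EXAMPLES

Corollary 3 of [6] differs from ours in two ways. It calls its constants universal, and it has $B'=\max_{0\le k\le K}\|T^kQ_0\|_{\mathcal H}^2$ in place of $B$. The following examples show that neither feature can be kept. They are not used in the proofs above.

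*Dependence on $L$.* Take one action, $\mathrm k\equiv1$, $\lambda=1$, $Q_k=0$, and rewards $\pm L$ with equal probability. Then $TQ_k=0$ and $Q_{k+1}$ is half the average reward. With $n$ samples, the squared error equals $L^2/4$ with probability $2^{1-n}$. Taking $\delta=2^{-n}$ and letting $n\to\infty$ shows that the constant $c_2$ of Theorem 2 must be at least $L^6/(4\log2)$. So Theorem 2 cannot supply a constant independent of $L$.

*The quantity $B'$.* We adapt the divergence example of [18]. Let $\mathcal X=[0,1]$, $\mathcal A=\{1,2\}$ and $\gamma=0.9$. Let $\rho$, $\nu$ and all next-state distributions be uniform, so that $c(m)=2$ and $C=\sqrt2$. Identify functions of the action alone with vectors in $\mathbb R^2$. Take deterministic rewards $(-0.8,\,0.2)$ and put $\phi=(1,2)$. Then
$$TQ=\phi+0.9\,\big(\max_aQ(a)-2\big)(1,1),$$
so $Q^*=\phi$ and $V^*=2$. Always choosing action 1 has value $-8$, a loss of $10$.

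Start from $Q_0=\phi$. Use the state-independent kernel with matrix $\Phi=\phi\phi^\top+\tau I$, where $0<\tau\le1$. Then A1 holds with $\Lambda=5$, and $\mathcal H=\mathbb R^2$ contains every $TQ_k$. Moreover $E_0=0$ and $B'=\phi^\top\Phi^{-1}\phi\le1$.

Let $w_k$ be the frequency of action 1 in batch $k$, and put $W_k=\operatorname{diag}(w_k,1-w_k)$. The update (1) reads
$$Q_{k+1}=(\Phi W_k+\lambda I)^{-1}\Phi W_k\,TQ_k.$$
This formula is continuous in $(\tau,w_k)\in[0,1]^2$ and in $Q_k$. At $\tau=0$ it gives $Q_k=\theta_k\phi$, with $\theta_0=1$ and
$$\theta_{k+1}=\frac{4-3w_k+0.9\,(2-w_k)\big(\max\{\theta_k,2\theta_k\}-2\big)}{4-3w_k+\lambda}.$$
Since $0<2-w_k\le4-3w_k$, induction gives $\theta_k\in[-8,1]$ for all frequencies.

Now fix $\lambda>0$ and set every $w_k=1/2$. Then $\theta_1<1$, and $1-\theta_{k+1}\ge1.08\,(1-\theta_k)$ whenever $\theta_k,\theta_{k+1}\ge0$. So $\theta_K<0$ for some $K$, and $Q_K$ strictly prefers action 1.

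By uniform continuity on $[0,1]^{K+1}$, some $\tau>0$ has two properties. The iterates $Q_0,\dots,Q_K$ are bounded by $L=17$ for every sample. Also, $\pi_K\equiv1$ whenever all the frequencies are close enough to $1/2$. Thus all the hypotheses hold, and the loss equals $10$ with probability tending to one as $n\to\infty$.

A bound with $c\lambda B'$ in place of $2\lambda B$ has limit at most $200\sqrt{2c\lambda}$ as $n\to\infty$. For any universal $c$, this is below $10$ once $\lambda$ is small. The corollary as printed in [6] is therefore false, while the version with $B$ is the one that its two theorems imply.

## VII. DISCUSSION

The regression theorem for RFQI follows from two facts. The penalized objective is exactly quadratic, so a bound for each fixed function can be integrated and then transferred to the minimizer by reflection. A smooth function with zero mean on every cell of a grid is uniformly small, so the resulting determinant is small for every design.

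Lemma A uses neither the smoothness of the kernel nor any property of $\nu$, and it allows sub-Gaussian rewards. Any other bound on $\Gamma$ therefore gives a version of Theorem 2. The proof does use that $TQ_k\in\mathcal H$ and that each batch is fresh and independent. We have not treated sample reuse or data from a single trajectory.

## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*, 2011.

[2] J.-Y. Audibert and O. Catoni. Linear regression through PAC-Bayesian truncation. arXiv:1010.0072, 2010.

[3] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

[4] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

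[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[6] A. M. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized fitted Q-iteration for planning in continuous-space Markovian decision problems. In *American Control Conference*, 2009.

[7] H. Flynn. Relative information gain and Gaussian process regression. arXiv:2510.04277, 2025.

[8] M. Giordano, K. Ray, and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764, 2022.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[11] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*, 2002.

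[12] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[13] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46(2):541–561, 2007.

[14] R. Munos and Cs. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

[15] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

[16] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[17] I. Steinwart, D. Hush, and C. Scovel. Optimal rates for regularized least squares regression. In *COLT*, pages 79–93, 2009.

[18] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

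[19] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.

[20] D.-X. Zhou. Capacity of reproducing kernel spaces in learning theory. *IEEE Transactions on Information Theory*, 49:1743–1752, 2003.
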